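# The Computational Threshold of Quadruplet Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Planted clusters can be recovered efficiently from few passive comparisons, and the known guarantee is the same for triplets and for quadruplets. It assumes that similarities tend to be larger within clusters than between them. We ask whether the two kinds of comparisons remain equally useful when the two similarity distributions are merely different. Let $r$ be the first moment at which the distributions differ on the quantile scale. For two equal clusters of $n$ items in total, we find an explicit threshold $m^*=c\,n^{2-1/r}$ for the number of quadruplets. Just above $m^*$, a polynomial-time algorithm finds a partition correlated with the clusters, and recovers them exactly if $r\ge3$. Just below $m^*$, low-degree polynomials cannot detect them. For $r\geq3$ and sufficiently weak constant signals, the exponent is also optimal under the noisy 4-XOR assumption. In contrast, $O(n^{3/2})$ triplets suffice for accurate polynomial-time clustering, however large $r$ is.

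## 1 Introduction

In comparison based clustering, a set of items has to be partitioned although the similarities $w_{ij}$ between them are hidden. The data are noisy answers to questions of one of two types.

**Triplet comparison:** Is $w_{ij}$ larger than $w_{il}$?

**Quadruplet comparison:** Is $w_{ij}$ larger than $w_{kl}$?

We study the passive setting, in which the questions are drawn at random.

A successful approach is to turn the answers into a new similarity matrix. Kleindessner and von Luxburg (2017) built kernels from triplets, and Ghoshdastidar et al. (2019) analysed a quadruplet kernel in a planted Gaussian hierarchy. Perrot et al. (2020) introduced the additive similarities AddS-3 and AddS-4, which Mandal et al. (2022) later applied to hierarchical clustering. In the model of Perrot et al., similarities follow a law $F_{in}$ within clusters and a law $F_{out}$ between them, and a draw from $F_{in}$ exceeds a draw from $F_{out}$ with probability $(1+\delta)/2$. For fixed $\delta>0$ and a fixed number of equal clusters, they showed that a semi-definite program (SDP) recovers the clusters from $O(n(\ln n)^2)$ comparisons.

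**Motivation of this work.** The theorem of Perrot et al. has identical conditions for triplets and quadruplets, and it depends on the distributions only through $\delta$. When $\delta=0$, both additive similarities have mean zero. The clusters may nevertheless be obvious from the hidden similarities, since $F_{in}$ and $F_{out}$ can even have disjoint supports. Existing non-parametric methods do not apply, as they need the similarities themselves (Xu et al., 2020) or their complete ranking (Cape et al., 2024; Liao and Cape, 2025). We therefore ask which quantity takes the place of $\delta$ for an efficient algorithm, and whether a quadruplet is still worth as much as a triplet.

**A sharp threshold for every pair of distributions.** The answer depends on an integer $r$, which we call the *rank exponent* of $(F_{in},F_{out})$. The case $\delta\ne0$ is $r=1$, and every positive integer occurs. We give an algorithm and a low-degree lower bound that meet at $c\,n^{2-1/r}$ quadruplets, including the constant $c$. The thresholds thus form an infinite sequence of orders
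$$n,\quad n^{3/2},\quad n^{5/3},\quad n^{7/4},\quad\dots$$

**A separation between triplets and quadruplets.** When $\delta=0$, a single answer is a fair coin. However, comparing two pairs with a common third pair gives a hint as to whether the two are of the same type, within-cluster or between-cluster. For triplets with a common reference item, the two pairs are $\{i,j\}$ and $\{i,l\}$, and the hint concerns only $j$ and $l$. For quadruplets, the two pairs are typically disjoint, and the hint is a noisy parity of four cluster labels. Such parities are informative but are believed to be hard to decode. An efficient algorithm has to wait for groups of $r$ linked comparisons, which are the smallest to carry information about a single pair.

**Relation to existing techniques.** The lowest order of an informative marginal is known to govern the complexity of planted constraint satisfaction (Feldman et al., 2015) and of generalised block models (Kunisky, 2024). The generative exponent of Damian et al. (2024) plays a similar role, and a matrix signal that unlocks a tensor signal appears in Sarao Mannelli et al. (2020). In these models the observations are independent given the signal. Here they are not, and for $r\ge2$ all the information lies in their dependence. Our lower bound follows the low-degree method (Hopkins, 2018; Kunisky et al., 2019; Kunisky, 2024), with whole groups of comparisons as coordinates. Our algorithm calls the spectral method of Stephan and Massoulié (2022), and our reduction combines parity equations in the manner of Bresler and Harbuzova (2026).

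## 2 Background and theoretical framework

We use the model of Perrot et al. (2020) with two equal clusters, without the condition on $\delta$. Throughout, $n$ is even, $\mathcal P$ is the set of unordered pairs of items, and $N=|\mathcal P|=\binom n2$. For a vector $\tau$ of signs and an index set $O$, we write $\tau_O=\prod_{i\in O}\tau_i$.

**Planted clustering model.** The vector $\sigma\in\{\pm1\}^n$ is uniform subject to $\sum_i\sigma_i=0$. Given $\sigma$, the similarities $(w_e)_{e\in\mathcal P}$ are independent, with $w_e\sim F_{in}$ if $\sigma_e=1$ and $w_e\sim F_{out}$ otherwise. We only assume that $F_{in}\ne F_{out}$ and that neither has atoms.

**Sampling and noise in comparisons.** A quadruplet consists of any two distinct pairs $e,f$, and a triplet of two distinct pairs that share an item. Each comparison of the chosen type is observed independently with probability $p$, and $m$ denotes the expected number of observations. The answer $y_{ef}=-y_{fe}$ equals $\operatorname{sign}(w_e-w_f)$, except that it is flipped independently with probability $(1-\epsilon)/2$, where $\epsilon\in(0,1]$.

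The observed quadruplets form an Erdős–Rényi graph $G$ with vertex set $\mathcal P$. We put $d=Np$, so that $d=(4+o(1))m/n^2$.

The parameters $F_{in},F_{out},\epsilon$ are fixed as $n\to\infty$, and implicit constants may depend on them. Algorithms may be randomised, and are given $p$ and finitely many real constants determined by these parameters. An event holds *with high probability* if its probability tends to one. An estimate $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if $|\langle\hat\sigma,\sigma\rangle|\ge\rho_0n$ with high probability, for a constant $\rho_0>0$. It achieves *exact recovery* if $\hat\sigma=\pm\sigma$ with high probability.

**The rank exponent.** Let $H$ be the distribution function of $(F_{in}+F_{out})/2$. Replacing each $w_e$ by $H(w_e)$ almost surely changes no comparison. The two transformed laws are distinct, and their average is uniform on $[0,1]$. Hence $H(w_e)$ has density $1+\sigma_eh$, where $|h|\le1$, $\int h=0$ and $h\not\equiv0$. The norm $\|h\|_1$ is the total variation distance between $F_{in}$ and $F_{out}$. Define
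$$\mu_j=\int_0^1x^jh(x)\,dx=\frac{\mathbf E_{F_{in}}[H(w)^j]-\mathbf E_{F_{out}}[H(w)^j]}{2},\qquad r=\min\{j\ge1:\mu_j\ne0\}.$$
By the Weierstrass theorem, $r$ is finite. Direct integration gives $\delta=4\mu_1$.

**Two notions of hardness.** Let $\mathbf P$ be the law of the planted quadruplet model, and $\mathbf P_0$ the law of the model without clusters, in which $h=0$. A *statistic of degree $D$* is a function $f(G,y)$ that, for each $G$, is a polynomial of degree at most $D$ in the answers. Its coefficients may depend on $G$ in any way. It *separates* the two models if
$$\sqrt{\operatorname{Var}f}+\sqrt{\operatorname{Var}_0f}=o\big(|\mathbf Ef-\mathbf E_0f|\big).$$
Failure of all statistics of degree $n^{\Omega(1)}$ is standard evidence of hardness. It is not a proof against all algorithms, and general conjectures of this kind have counterexamples (Buhai et al., 2025).

We therefore also give a reduction. An *equation of arity $k$ and bias $\beta$* for a secret $\sigma$ consists of a uniform $k$-subset $O\subseteq[n]$ and a sign $z$ with $\mathbf E[z\mid O]=\beta\sigma_O$. The following assumption is standard (Feige, 2002; Alekhnovich, 2003; see Bresler and Harbuzova, 2026, for this range of parameters).

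**Assumption 1 (Noisy 4-XOR).** *There is $\beta\in(0,1)$ such that, for every $c>0$, no polynomial-time algorithm distinguishes the following with vanishing error: $\lfloor n^{2-c}\rfloor$ independent equations of arity 4 and bias $\beta$ for a uniform secret in $\{\pm1\}^n$, and as many equations of bias $0$.*

**Our goal is to determine how many passive quadruplets an efficient algorithm needs, for every choice of $F_{in}$ and $F_{out}$.**

## 3 A theoretical analysis of comparison trees

At the densities we consider, the components of $G$ are small trees. Given $G$ and $\sigma$, the answers in different components are independent. We therefore first describe what a single tree reveals.

Let $\mathbb T_j$ be the set of trees on $\{0,\dots,j\}$. The vertices of $T\in\mathbb T_j$ stand for pairs of items, and its $j$ edges for comparisons. For a vector $y$ of answers on the edges and a set $S$ of vertices, define
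$$q^T_S(y)=\int_{[0,1]^{j+1}}\ \prod_{uv\in E(T)}\frac{1+\epsilon y_{uv}\operatorname{sign}(x_u-x_v)}2\ \prod_{v\in S}h(x_v)\,dx .$$
We omit $T$ when it is clear, and write $q_v$ for $q_{\{v\}}$. Suppose that the vertices have types $\chi\in\{\pm1\}^{j+1}$, where $+1$ means within-cluster. Expanding the density $\prod_v(1+\chi_vh(x_v))$ shows that the answers have law
$$P^T_\chi(y)=\sum_S\chi_S\,q_S(y).\tag{1}$$
In particular, $q_\emptyset$ is their law under $\mathbf P_0$, and it does not depend on $F_{in},F_{out}$.

Root $T$ at $v$. The *hook product* $\operatorname{hk}(T,v)$ is the product, over all $u\ne v$, of the number of vertices in the subtree rooted at $u$. Define
$$\kappa_r(\epsilon)=\frac1{(r+1)!}\sum_{T\in\mathbb T_r}\Big(\sum_v\frac1{\operatorname{hk}(T,v)^2}\Big)\Big(\sum_y\frac1{q^T_\emptyset(y)}\Big).\tag{2}$$

**Proposition 1 (Information carried by a tree).** *Let $T\in\mathbb T_j$ with $j\ge1$.*

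*(a) We have $q_\emptyset\ge2^{-j}/(j+1)!$ and $|q_v|<q_\emptyset$. For $S\ne\emptyset$, we have $\sum_yq_S(y)=0$ and $|q_S|\le\min\{q_\emptyset,\ \epsilon\|h\|_1\}$.*

*(b) If $j<r$, then $q_v=0$. If $j=r$, then $|q_v(y)|=\epsilon^r|\mu_r|/\operatorname{hk}(T,v)$ for every $y$. If $j=1<r$, then $q_S=0$ for all $S\neq\emptyset$.*

*(c) If $r\ge3$ and $T$ is a path with centre $g$ and leaves $e,f$, then*
$$\mathbf E_\chi\Big[y_{ge}y_{gf}-\frac{\epsilon^2}3\Big]=\epsilon^2\gamma\Big(\chi_e\chi_f-\frac{\chi_g(\chi_e+\chi_f)}2\Big),\qquad\gamma=\int(F_{in}-F_{out})^2\,dH>0.\tag{3}$$

*(d) We have $\kappa_r(\epsilon)\ge(r+1)2^r$, with equality in the limit $\epsilon\to0$.*

The proof is given in Appendix A. Part (b) says that a tree needs $r$ edges to carry information about the type of a single pair. It also gives the identity
$$\frac1{(r+1)!}\sum_{T\in\mathbb T_r}\sum_{v,y}\frac{q_v(y)^2}{q_\emptyset(y)}=\kappa_r(\epsilon)\,\epsilon^{2r}\mu_r^2.\tag{4}$$
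Part (c) says that two edges already carry information about a product of two types. It rests on the same idea as the two-sample test of Lehmann (1951).

## 4 Thresholds for passive comparisons

Define
$$m^*=\frac{n^{2-1/r}}{4\epsilon^2\big(\kappa_r(\epsilon)\,\mu_r^2\big)^{1/r}}.$$

**Theorem 1 (Sharp threshold for quadruplets).** *Fix distinct atomless $F_{in},F_{out}$, a noise level $\epsilon\in(0,1]$, and $\eta\in(0,1)$.*

- ***(above the threshold)*** *If $m\ge(1+\eta)m^*$, a polynomial-time algorithm achieves weak recovery. If $r\ge3$, it achieves exact recovery.*
- ***(below the threshold)*** *If $m\le(1-\eta)m^*$, there is a constant $c>0$ such that no statistic of degree $c\min\{n,n^{2/r}\}$ separates $\mathbf P$ from $\mathbf P_0$.*

Theorem 1 is proved in Appendix C. The algorithm labels each pair in an $r$-edge component of $G$ by the shape of the component, its answers, and the position of the pair. It then applies a spectral method to the resulting labelled graph on the items. For $r\ge3$, one round of voting based on (3) removes all errors.

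The next result, proved in Appendix D, concerns all polynomial-time algorithms.

**Theorem 2 (Optimality of the exponent).** *Suppose that Assumption 1 holds, and let $r\ge3$. There is $c_0=c_0(r,\beta)>0$ with the following property. If $(F_{in},F_{out})$ has rank exponent $r$ and $\epsilon\|h\|_1\le c_0$, then for every $c>0$, no polynomial-time algorithm achieves weak recovery from $m\le n^{2-1/r-c}$ quadruplets.*

To interpret these bounds, we check in Appendix E that the obstacle is computational, and that triplets avoid it.

**Proposition 2 (Two benchmarks).** *Let $r\ge3$ and $\eta>0$. There is a constant $C$ such that, for $m\ge Cn^{3/2}$, one can find $\hat\sigma$ with $|\langle\hat\sigma,\sigma\rangle|\ge(1-\eta)n$ with high probability*

- ***(triplet setting)*** *in polynomial time;*
- ***(quadruplet setting)*** *by exhaustive search.*

*Moreover, if $m/n^{3/2}\to\infty$ and $m=O(m^*)$, any polynomial-time algorithm for weak recovery from quadruplets yields a polynomial-time test between $\mathbf P$ and $\mathbf P_0$ with vanishing error.*

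The last statement links the testing bound in Theorem 1 to clustering. We now discuss some consequences.

**Remark 1 (Comparison with existing results).** Since $\kappa_1=4$, the threshold for $r=1$ is $m^*=n/(\epsilon^2\delta^2)$. The factor $1/(\epsilon^2\delta^2)$ is the one in the exact recovery bound of Perrot et al. (2020). Their theorem does not apply for $r\ge2$. Theorem 1 shows that $o(n^2)$ quadruplets always suffice for efficient weak recovery, so most similarities need never enter a comparison.

**Remark 2 (Triplets and quadruplets are not interchangeable).** In the setting of Theorem 2, efficient clustering needs $n^{2-1/r-o(1)}$ quadruplets but only $O(n^{3/2})$ triplets. The exponent of the ratio approaches $1/2$ as $r$ grows. In particular, under Assumption 1, no single exponent below 2 works for quadruplets over all pairs of distributions.

**Remark 3 (No logarithmic factor).** In sparse block models, exact recovery usually costs a factor $\ln n$ more than weak recovery. For $r\ge3$, an arbitrarily small constant factor takes the problem from low-degree undetectability to efficient exact recovery.

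**Remark 4 (Indirect comparisons matter).** An entry of AddS-4 uses only the comparisons that involve its own pair. In (2), these correspond to stars rooted at their centre, which contribute $4^r/r!$ as $\epsilon\to0$. By Proposition 1(d), this is a fraction $2^r/(r+1)!$ of $\kappa_r$. For large $r$, nearly all of the signal about a pair therefore relies on comparisons in which that pair does not appear.

## 5 Examples

If $h$ changes sign exactly $s$ times, some polynomial of degree $s$ has the same signs, and so $r\le s$. We use this fact to compute the rank exponent in a few cases.

**Different spreads.** For Gaussians with equal means and different variances, $h$ is symmetric about $1/2$ and changes sign twice. Hence $r=2$. On a two-edge path, $q_\emptyset=\frac14(1+\epsilon^2y_{ge}y_{gf}/3)$, which gives $\kappa_2(\epsilon)=12/(1-\epsilon^4/9)$.

**Opposite skews.** Let $E,E'$ be independent standard exponential variables, and let $2a$ be the median of $E+E'$. Let $F_{in}$ be the law of $E-a$, and $F_{out}$ the law of $a-E$. The choice of $a$ gives $\mu_1=0$, and the symmetry $h(1-x)=-h(x)$ then gives $\mu_2=0$. There are three sign changes, so $r=3$.

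**Disjoint supports and no crowd noise.** Let $F_{in}$ be uniform on $(-1/\sqrt2,0)\cup(1/\sqrt2,1)$, let $F_{out}$ be uniform on the rest of $(-1,1)$, and let $\epsilon=1$. Then $r=3$ and $\mu_3=1/64$. The set $\mathbb T_3$ consists of 4 stars and 12 paths, and (2) gives
$$\kappa_3(1)=\frac1{24}\Big(4\cdot\frac43\cdot80+12\cdot\frac59\cdot\frac{448}5\Big)=\frac{128}3.$$
Thus $m^*=(3/2)^{1/3}n^{5/3}$, although each hidden similarity determines the type of its pair.

**Every exponent occurs.** Let $h$ be the shifted Legendre polynomial of degree $r$, multiplied by any constant in $(0,1]$. The rank exponent is then $r$. A small constant satisfies the condition of Theorem 2 even when $\epsilon=1$.

## 6 Conclusion

The parameter $\delta$ is the first of a sequence of rank moments, and the first non-zero moment determines the cost of efficient clustering from quadruplets. From the third moment on, triplets and quadruplets behave differently. Our algorithmic guarantees are unconditional. The matching constant is proved for low-degree tests, and the matching exponent for all polynomial-time algorithms under Assumption 1 and a bound on $\epsilon\|h\|_1$. The proofs use the balance of the two clusters, and we have not treated unequal sizes or more clusters.

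## A Proof of Proposition 1

Write $k(y\mid x)$ for the product over edges in the definition of $q_S$. Expanding it gives
$$k(y\mid x)=2^{-j}\sum_{A\subseteq E(T)}\epsilon^{|A|}\prod_{uv\in A}y_{uv}\operatorname{sign}(x_u-x_v).\tag{5}$$

**Part (a).** Every orientation of a tree is acyclic, so some ordering of $x_0,\dots,x_j$ agrees with all the answers. This ordering has volume $1/(j+1)!$, and $k\ge2^{-j}$ on it. This proves the bound on $q_\emptyset$. For every fixed $x_v\in(0,1)$, the same ordering has positive volume in the other variables. Hence $q_\emptyset\pm q_v=\int k\,(1\pm h(x_v))\,dx>0$.

Let $S\neq\emptyset$. Since $\sum_yk=1$ and $\int h=0$, we have $\sum_yq_S=0$. Since $|h|\le1$, we have $|q_S|\le q_\emptyset$. Finally, subtracting $2^{-j}$ from $k$ does not change $q_S$, and $|k-2^{-j}|\le\epsilon$ by (5). Thus $|q_S|\le\epsilon\|h\|_1$.

**Part (b).** Consider the operator
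$$J\phi(x)=\int_0^1\operatorname{sign}(x-t)\phi(t)\,dt=2\int_0^x\phi-\int_0^1\phi.$$
It maps a polynomial of degree $s-1$ to one of degree $s$, and multiplies the leading coefficient by $2/s$.

Root $T$ at $v$ and write each edge from parent to child. In the product of signs indexed by $A$ in (5), integrate out all variables except $x_v$, starting from the leaves. An edge in $A$ applies $J$, and an edge outside $A$ produces a constant. The result is a polynomial in $x_v$ of degree at most $|A|$. For $A=E(T)$, its degree is $j$ and its leading coefficient is $2^j/\operatorname{hk}(T,v)$.

The function $h$ is orthogonal to all polynomials of degree below $r$. Hence no term contributes to $q_v$ when $j<r$, and only $A=E(T)$ contributes when $j=r$. This gives the first two claims. For $j=1$, we also have $q_{\{0,1\}}=0$, because $\int h=0$ and $\operatorname{sign}(x_0-x_1)$ is antisymmetric.

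**Part (c).** Let $\bar h(x)=\int_0^xh$. Then $\bar h(0)=\bar h(1)=0$ and $\gamma=4\int\bar h^2>0$. Integrating out the leaves gives
$$\mathbf E_\chi[y_{ge}y_{gf}]=\epsilon^2\int_0^1(2x-1+2\chi_e\bar h)(2x-1+2\chi_f\bar h)(1+\chi_gh)\,dx.$$
We have $\int(2x-1)^2=1/3$ and $\int\bar h^2h=0$. Since $\mu_1=\mu_2=0$, we also have $\int(2x-1)^2h=0$ and $\int(2x-1)\bar h=-\int(x^2-x)h=0$. Finally, integration by parts gives $2\int(2x-1)\bar hh=-2\int\bar h^2=-\gamma/2$. Expanding the product yields (3).

**Part (d).** By the Cauchy–Schwarz inequality, $\sum_y1/q_\emptyset(y)\ge4^r$, with equality in the limit $\epsilon\to0$. It remains to show that
$$g_j:=\frac1{(j+1)!}\sum_{T\in\mathbb T_j}\sum_v\operatorname{hk}(T,v)^{-2}=\frac1{j!}\sum_{T\in\mathbb T_j}\operatorname{hk}(T,0)^{-2}$$
equals $(j+1)2^{-j}$. This is a known hook length formula for forests (see Chen et al., 2009), and we recall the argument. Deleting the root leaves a set of rooted trees, so the exponential formula gives
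$$\sum_{j\ge0}g_jx^j=\exp\Big(\sum_{j\ge1}g_{j-1}x^j/j^2\Big).$$
This relation determines the $g_j$ recursively. For $g_j=(j+1)2^{-j}$, both sides equal $(1-x/2)^{-2}$. ∎

## B Structure of the comparison graph

We collect the facts about $G$ that the remaining proofs need. Assume that $d=O(n^{-1/r})$. A *cherry* is a component that is a path with two edges.

**Counting components.** Number the vertices of each component uniformly at random. Fix $T\in\mathbb T_j$. For an injection $\phi:\{0,\dots,j\}\to\mathcal P$, consider the event that $\phi(T)$ is a component and is numbered according to $\phi$. Its probability is
$$\frac{\pi_j\,p^j}{(j+1)!},\qquad\text{where}\quad\pi_j=(1-p)^{(j+1)(N-j-1)+\binom j2}\to1.\tag{6}$$
For distinct injections with intersecting images, these events are disjoint. For disjoint images, their joint probability is $(1-p)^{-(j+1)^2}$ times the product of their probabilities. Given $\sigma$, both statements remain true if the events also prescribe the answers on the component. Any count $K$ of such events therefore satisfies
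$$\operatorname{Var}K\le\mathbf EK+O(p)(\mathbf EK)^2.\tag{7}$$

**Lemma 1 (Components are small trees).** *The following hold with high probability.*

*(a) Every component of $G$ is a tree with at most $2r$ edges. We call this event $\mathcal F$.*

*(b) Each item lies in at most $n^{1-1/(2r)}$ pairs that are not isolated in $G$.*

*(c) If $Nd^2\to\infty$, the number of cherries is $M=(1+o(1))Nd^2/2$.*

*Proof.* The expected number of cycles is at most $\sum_{j\ge3}d^j=o(1)$. The expected number of subtrees with $j$ edges is $O(Nd^j)$, which is $o(1)$ for $j=2r+1$. This proves (a). The number of edges that touch the pairs containing a given item is binomial with mean at most $nd=O(n^{1-1/r})$. A Chernoff bound and a union bound give (b). Part (c) follows from (6), (7) and Chebyshev's inequality. ∎

We list the cherries in random order as $(e_t,g_t,f_t)$ for $t\le M$, where $g_t$ is the centre and the leaves are randomly ordered. We put
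$$z_t=y_{g_te_t}y_{g_tf_t}-\epsilon^2/3.$$

## C Proof of Theorem 1

Both parts are expressed in terms of
$$\theta=\kappa_r(\epsilon)\,\epsilon^{2r}\mu_r^2\,nd^r=(1+o(1))(m/m^*)^r.$$
We first show that, for $\theta>1$, the components with $r$ edges can be treated as a labelled block model above its spectral threshold. We then use the cherries to pass to exact recovery. Finally, we bound the low-degree likelihood ratio for $\theta<1$.

### C.1 Weak recovery above the threshold

We use the following result.

**Theorem (Stephan and Massoulié, 2022, Proposition 2).** *Fix a finite set of labels $\ell$ and constants $a^\pm_\ell>0$. Given a balanced $\sigma$, let each pair $e$ independently receive label $\ell$ with probability $a_\ell^{\sigma_e}/n$, and no label with the remaining probability. If*
$$\frac12\sum_\ell\frac{(a^+_\ell-a^-_\ell)^2}{a^+_\ell+a^-_\ell}>1,\tag{8}$$
*then a polynomial-time spectral algorithm achieves weak recovery.*

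By discarding comparisons independently, we may assume that $\theta$ is a constant greater than one. Then $nd^r$ is constant too. We condition on $\sigma$ throughout.

**Construction of the labels.** Number at random the vertices of each component that is a tree with $r$ edges. This identifies the component with some $T\in\mathbb T_r$ carrying answers $y$. Give the pair numbered $v$ the label $\ell=(T,y,v)$, and define
$$a^\pm_\ell=\frac{nd^r}{(r+1)!}\big(q^T_\emptyset(y)\pm q^T_v(y)\big).$$
These constants are positive by Proposition 1(a). By (4), the left side of (8) equals $\theta$.

Fix $s\in(1/\theta,1)$, and keep the label of each pair independently with probability $s/\pi_r$. We run the spectral algorithm for the rates $sa^\pm_\ell$, which satisfy (8). The labels within a component are dependent, so we have to compare our labelled graph with the independent model.

**Concentration of the counts.** Let $N^\pm$ be the number of pairs with $\sigma_e=\pm1$. Let $K^\pm_\ell$ and $\widetilde K^\pm_\ell$ count those that have label $\ell$ before and after thinning.

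The average of $\sigma_e$ over $\mathcal P$ is $-1/(n-1)$. Hence, if $\phi$ is a uniform injection conditioned on $\sigma_{\phi(v)}=\pm1$, then $\prod_{u\in S}\sigma_{\phi(u)}$ has mean $O(1/n)$ whenever $S\not\subseteq\{v\}$. From (1), (6) and (7), we obtain
$$\mathbf EK^\pm_\ell=\pi_rN^\pm a^\pm_\ell/n+O(1)=\Theta(n),\qquad\operatorname{Var}K^\pm_\ell=O(n).$$
Thus $\widetilde K^\pm_\ell$ has variance $O(n)$, and its mean is within $O(1)$ of $\nu^\pm_\ell=sN^\pm a^\pm_\ell/n$, which is the mean in the independent model.

**Comparison with the independent model.** Let $L$ be the number of labels. Let $\mathcal B_R$ be the set of count vectors within $R\sqrt n$ of $\nu$ in all $2L$ coordinates. By Chebyshev's inequality, $\mathbf P(\widetilde K\notin\mathcal B_R)=O(R^{-2})$.

With high probability, every coordinate of $K$ is at least half its mean. Given such a $K$, the coordinates of $\widetilde K$ are independent binomials with variance $\Omega(n)$. Each value of $\widetilde K$ then has probability at most $Cn^{-L}$.

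In the independent model, the counts form two independent multinomial vectors, each with $\Theta(n^2)$ trials and label probabilities $\Theta(1/n)$. By Stirling's formula, each vector in $\mathcal B_R$ has probability at least $c_Rn^{-L}$, for some $c_R>0$.

Both models are invariant under all permutations of $\mathcal P$ that preserve the types $\sigma_e$. For our model, this holds because any two pairs are equally likely to be compared. These permutations act transitively on the labellings with given counts. Hence the two models have the same conditional law given the counts. It follows that
$$\mathbf P(\text{failure})\le O(R^{-2})+o(1)+\frac C{c_R}\,\mathbf P_{\mathrm{indep}}(\text{failure}).$$
Letting $n\to\infty$ and then $R\to\infty$ proves weak recovery.

### C.2 Exact recovery for $r\ge3$

Let $\hat\sigma$ be the estimate from Section C.1, and let $\rho=\langle\hat\sigma,\sigma\rangle/n$. With high probability, $|\rho|\ge\rho_0$. For each item $i$, the algorithm outputs the sign of
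$$V_i=\sum_{t\le M}\xi_t,\qquad\xi_t=\mathbb I_{\{i\in e_t\}}\,z_t\,\hat\sigma_{e_t\setminus\{i\}}\,\hat\sigma_{f_t}.$$

**Conditioning.** Condition on $\sigma$, on $M$, on the components with at least four vertices and their answers, and on the randomness used to compute $\hat\sigma$ from them. Since $r\ge3$, this fixes $\hat\sigma$. The conditional law of the rest of $G$ is invariant under permutations of the remaining pairs. The cherries therefore form a uniform sequence of $M$ disjoint ordered triples of these pairs. Given their positions, their answers are independent with law (1).

Reveal the cherries and their answers one at a time. Stop if some item lies in more than $n^{1-1/(2r)}$ pairs of the components revealed so far. By Lemma 1(b), with high probability we never stop.

**Mean of a vote.** Before stopping, the conditional probability that $i\in e_t$ is $(2+o(1))/n$. Given this event, write $e_t=\{i,j\}$. The law of $(j,g_t,f_t)$ is within $o(1)$ in total variation of the uniform law on $[n]\times\mathcal P^2$. In (3), the terms containing the type of $g_t$ therefore contribute $o(1)$. The remaining term gives
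$$\mathbf E[\xi_t\mid\text{past}]=\frac2n\big(\epsilon^2\gamma\rho^3\sigma_i+o(1)\big),$$
uniformly in $i$ and $t$. Moreover, $|\xi_t|\le2$ and $\mathbf E[\xi_t^2\mid\text{past}]=O(1/n)$.

**Concentration.** Freedman's inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$. Apply it to the stopped, centred sum, with $b=4$, $v=O(M/n)$ and $x=\epsilon^2\gamma\rho_0^3M/n$. The probability that we never stop and yet $\operatorname{sign}V_i\ne\sigma_i\operatorname{sign}\rho$ is at most $2\exp(-\Omega(M/n))$. By Lemma 1(c), $M/n=\Theta(n^{1-2/r})$ with high probability. A union bound over $i$ proves exact recovery.

### C.3 Lower bound below the threshold

Now $\theta$ is at most a constant smaller than one, and $d=O(n^{-1/r})$. Put $D_0=\min\{n,n^{2/r}\}$ and $D=cD_0$. Define
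$$\operatorname{Adv}(G)=\sup_f\frac{\mathbf E[f\mid G]}{\sqrt{\mathbf E_0[f^2\mid G]}},$$
where $f$ ranges over polynomials of degree at most $D$ in the answers. We show that, for small $c$,
$$\mathbf E\big[\operatorname{Adv}(G)^2\,\mathbb I_{\mathcal F}\big]=O(1).\tag{9}$$

This suffices. A separating statistic can be normalised so that $\mathbf E_0f=0$, $\mathbf Ef=1$, and both variances are $o(1)$. Since $\mathbf P(\mathcal F)\to1$, we then have $\mathbf E[f\mathbb I_{\mathcal F}]\to1$. But $G$ has the same law in both models, so (9) and the Cauchy–Schwarz inequality give $\mathbf E[f\mathbb I_{\mathcal F}]\le O(1)\sqrt{\mathbf E_0f^2}=o(1)$, a contradiction.

**Decomposition over components.** For $T\in\mathbb T_j$ and any map $\phi:\{0,\dots,j\}\to\mathcal P$, injective or not, define
$$\Lambda^\sigma_{T,\phi}(y)=\sum_{S\ne\emptyset}\frac{q_S(y)}{q_\emptyset(y)}\prod_{v\in S}\sigma_{\phi(v)},\qquad R_{T,\phi}=\big\langle\Lambda^\sigma_{T,\phi},\Lambda^{\sigma'}_{T,\phi}\big\rangle_{L^2(q_\emptyset)},$$
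where $\sigma'$ is an independent copy of $\sigma$. For a component $C=\phi(T)$, we write $\Lambda_C^\sigma$ and $R_C$.

By (1), the likelihood ratio given $G\in\mathcal F$ is $\mathbf E_\sigma\prod_C(1+\Lambda^\sigma_C)$, where $C$ ranges over the components with at least one edge. Under $\mathbf P_0$, the components are independent and each $\Lambda^\sigma_C$ has mean zero. Hence the terms $\mathbf E_\sigma\prod_{C\in A}\Lambda^\sigma_C$ are orthogonal for different sets $A$ of components. If $|A|>D$, the term is also orthogonal to every monomial of degree at most $D$, because the monomial misses a component in $A$. Therefore
$$\operatorname{Adv}(G)^2\le\sum_{|A|\le D}\mathbf E_{\sigma,\sigma'}\prod_{C\in A}R_C.$$

**Averaging over the graph.** For any sequence $(T_1,\phi_1),\dots,(T_t,\phi_t)$,
$$\mathbf E_{\sigma,\sigma'}\prod_{i\le t}R_{T_i,\phi_i}=\Big\|\mathbf E_\sigma\bigotimes_{i\le t}\Lambda^\sigma_{T_i,\phi_i}\Big\|^2\ge0.$$
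The probability that given disjoint trees are all components of $G$ is at most $p$ raised to their total number of edges. A tree with $j$ edges has $(j+1)!$ representations $(T,\phi)$. Since all terms are non-negative, we may add those in which the maps overlap or are not injective. This gives
$$\mathbf E\big[\operatorname{Adv}(G)^2\mathbb I_{\mathcal F}\big]\le\mathbf E_{\sigma,\sigma'}\sum_{t\le D}\frac{W^t}{t!},\qquad W=\sum_{j=1}^{2r}\frac{p^j}{(j+1)!}\sum_{T\in\mathbb T_j}\sum_\phi R_{T,\phi}.\tag{10}$$

**Upper bound for $W$.** Let $Z=\langle\sigma,\sigma'\rangle/\sqrt n$ and $Y=Z^2+1$. Define
$$a=\frac1N\sum_e\sigma_e=\frac1N\sum_e\sigma'_e=-\frac1{n-1},\qquad b=\frac1N\sum_e\sigma_e\sigma'_e=\frac{Z^2-1}{n-1}.$$
Both are at most $\min\{1,Y/(n-1)\}$ in absolute value. The sum over all maps $\phi$ factorises over the vertices, so
$$W=\sum_{j=1}^{2r}\frac{Nd^j}{(j+1)!}\sum_{T\in\mathbb T_j}\ \sum_{S,S'\ne\emptyset}a^{|S\triangle S'|}\,b^{|S\cap S'|}\sum_y\frac{q_S(y)q_{S'}(y)}{q_\emptyset(y)}.$$
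The sum over $y$ is at most one in absolute value, by Proposition 1(a).

Consider first the terms with $S=S'=\{v\}$. They vanish for $j<r$. For $j=r$, they add up to $\theta(Z^2-1)/2$, by (4) and the identity $Nb=n(Z^2-1)/2$. For $j>r$, they contribute $O(nd^{r+1}Y)=o(1)\,Y$.

Every other term has $|S\cup S'|\ge2$, and is therefore $O(d^jY^2)$. If $r=1$, this is $O(Y^2/n)$. If $r\ge2$, the terms with $j=1$ vanish by Proposition 1(b), and the rest are $O(Y^2/n^{2/r})$. Thus, for constants $\theta_1<1$ and $C_1>0$ and all large $n$,
$$|W|\le\frac{\theta_1}2Y+C_1\frac{Y^2}{D_0}.$$

**Upper bound for the truncated exponential.** Fix $\theta_2\in(\theta_1,1)$ and let $\alpha=(\theta_2-\theta_1)/(2C_1)$. If $Y\le\alpha D_0$, the sum over $t$ in (10) is at most $e^{\theta_2Y/2}$.

Otherwise, write $Y=uD_0$ with $u>\alpha$. Then $|W|\le C_2u^2D_0$, where $C_2=C_1+1/(2\alpha)$. For $x\ge D$, we have $\sum_{t\le D}x^t/t!\le(ex/D)^D$. If $c\le C_2\alpha^2$, the sum in (10) is therefore at most
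$$\big(eC_2u^2/c\big)^{cD_0}\le e^{uD_0/4}=e^{Y/4}.$$
The inequality holds for small $c$, because $\sup_{u\ge\alpha}(c/u)\ln(eC_2u^2/c)\to0$ as $c\to0$.

Finally, $\langle\sigma,\sigma'\rangle$ is twice the sum of $n/2$ draws without replacement from $n$ balanced signs. For this sum, the inequality of Serfling (1974) gives
$$\mathbf P(|Z|\ge x)\le2\exp\Big(-\frac{x^2}2\cdot\frac n{n+2}\Big).$$
Hence $\mathbf E\,e^{\theta_2Y/2}$ and $\mathbf E\,e^{Y/4}$ are bounded. This proves (9). ∎

## D Proof of Theorem 2

We may assume that $c<1/(2r)$. Suppose that a polynomial-time algorithm achieves weak recovery with $m\le n^{2-1/r-c}$, so that $d=O(n^{-1/r-c})$. We use it to solve the problem of Assumption 1 with $\lfloor n^{2-c}\rfloor$ equations. We first produce equations of several arities, then turn them into comparisons, and finally check the output of the algorithm on unused equations.

Put $\beta_0=\beta^{2r}$ and $c_0=\beta_0\,2^{-4r-1}/(2r+1)!$. Split the input into $2r+2$ batches of nearly equal size: one for each arity $2,4,\dots,4r+2$, and one for the final check. Until the last step, we assume that the input has bias $\beta$ and a fixed secret $\sigma$.

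**Equations of arity $2t\geq4$.** Place each equation of the batch in the queue of one of its four items, chosen uniformly. With high probability, every queue has length $\Theta(n^{1-c})$. Given the lengths, the equations in queue $i$ are independent, and their sets are uniform among the 4-sets containing $i$. For the analysis, extend each queue indefinitely.

One attempt starts with an equation from a uniformly chosen queue. It then repeats the following step $t-2$ times: choose a uniform item of the current set, take the next equation from its queue, form the symmetric difference of the sets, and multiply the signs. The attempt is discarded if some step does not enlarge the set by two, which has probability $O(1/n)$.

The attempts are independent. By symmetry, a successful attempt gives a uniform $2t$-set, and its bias is $\beta^{t-1}$. Each attempt uses a given queue with probability $O(1/n)$. By a Chernoff bound, $\lceil2n^{2-2c}\rceil$ attempts use every queue $O(n^{1-2c})$ times with high probability. So the extensions are not needed, and we obtain at least $n^{2-2c}$ equations.

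**Equations of arity 2.** In each equation of the batch, mark a uniform 3-subset. There are $\Theta(n^{2-c})$ independent marks among $\binom n3$ possibilities. A second moment bound shows that, with high probability, $\Theta(n^{1-2c})$ sets are marked at least twice. For each such set, multiply the first two equations that mark it, and discard the result if their fourth items coincide.

Taken in random order, these 3-sets form a uniform sequence of distinct sets. Their number is $o(n^{3/2})$, so the sequence is within $o(1)$ in total variation of an independent one. Given the marks, the fourth items are independent and uniform outside the marked sets. Up to $o(1)$ in total variation, we therefore obtain $\Omega(n^{1-2c})$ independent equations of arity 2 and bias $\beta^2$.

By flipping signs at random, we lower all biases to $\beta_0$. An equation of arity 0 is a sign with mean $\beta_0$, which we can generate directly.

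**Simulation of the comparisons.** Sample an Erdős–Rényi graph with parameters $N,p$, and keep only the shapes of its components. Abort if $\mathcal F$ fails, or if the components with at least two edges have more than $N/(4r+4)$ vertices in total. This has probability $o(1)$.

We place these components on $\mathcal P$ one at a time. For a shape $T\in\mathbb T_j$ with $j\ge2$, let $\mathcal S$ be the family of non-empty vertex sets, with the singletons removed if $j<r$. By Proposition 1(b), $\mathcal S$ contains every non-empty $S$ with $q_S\ne0$. Proceed as follows.

1. Draw $S\in\mathcal S$ and an injection $\phi_0:\{0,\dots,j\}\to\mathcal P$ uniformly and independently. Let $O$ be the set of items that lie in an odd number of the pairs $\phi_0(v)$, $v\in S$.
2. Take a fresh equation $(O',z)$ of arity $|O|$. Draw a uniform permutation of $[n]$ that maps $O$ onto $O'$, and apply it to $\phi_0$ to obtain $\phi$.
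3. If the image of $\phi$ contains a pair that is already used, return to step 1. Otherwise place $T$ on $\phi$, and draw its answers from
$$q_\emptyset(y)+\frac{|\mathcal S|}{\beta_0}\,z\,q_S(y).\tag{11}$$

The expression (11) sums to one by Proposition 1(a). It is non-negative, because
$$|\mathcal S|\,|q_S|/\beta_0\le2^{2r+1}c_0/\beta_0=2^{-2r}/(2r+1)!\le q_\emptyset.$$

Since $O'$ is uniform, the permutation in step 2 is uniform given $(S,\phi_0)$. Thus $\phi$ is a uniform injection independent of $S$, and
$$\mathbf E[z\mid S,\phi]=\beta_0\sigma_{O'}=\beta_0\prod_{v\in S}\sigma_{\phi(v)}.$$
Rejection depends only on $\phi$. Hence the accepted position is uniform on the unused pairs, and averaging (11) over $z$ and $S$ gives exactly (1).

We place the single edges last, uniformly on the unused pairs, and answer them by fair coins. This is their correct law by Proposition 1(b). With an unlimited supply of equations, the output is thus within $o(1)$ in total variation of the quadruplet model with labels $\sigma$.

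**Number of equations used.** Each attempt is accepted with probability at least $1/2$. The expected total number of attempts is therefore $O(Nd^2)=O(n^{2-2/r-2c})=o(n^{2-2c})$.

An attempt needs arity 2 in only two cases. Either $|S|=1$, which requires $j\ge r$, or two pairs in the image of $\phi_0$ share an item, which has probability $O(1/n)$. As $r\ge3$, the expected demand for arity 2 is
$$O(Nd^r+Nd^2/n)=O\big(n^{1-rc}+n^{1-2/r-2c}\big)=o(n^{1-2c}).$$
By Markov's inequality, no supply runs out, with high probability. We abort if one does.

**The distinguisher.** The secret need not be balanced. Draw $n$ independent uniform masks $\tau\in\{\pm1\}^n$. Replacing each equation $(O,z)$ by $(O,z\tau_O)$ changes the secret to $(\sigma_i\tau_i)_i$, which is balanced with probability $\Theta(n^{-1/2})$. So with high probability some mask gives a balanced secret, and the first such secret is uniform among balanced vectors.

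For each mask, simulate the comparisons, run the clustering algorithm, and multiply its output by the mask. With high probability, one of the resulting candidates satisfies $|\langle\hat\sigma,\sigma\rangle|\ge\rho_0n$. By Hoeffding's inequality, its average of $z\hat\sigma_O$ over the last batch is at least $\beta\rho_0^4-o(1)$. If the input has bias zero, this average is $o(1)$ for all candidates, with high probability. Comparing the largest average with $\beta\rho_0^4/2$ therefore contradicts Assumption 1. ∎

## E Proof of Proposition 2

In both settings we sum the evidence (3) over cherries, and control the sum uniformly over all candidate partitions. Let $\zeta>0$ be a small constant.

### E.1 Quadruplet setting

For exhaustive search, we subsample to $m=Cn^{3/2}$. Lemma 1 then applies, as it does in the setting of the last statement of the proposition. For $\tau\in\{\pm1\}^n$, define
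$$\Phi(\tau)=\frac1M\sum_{t\le M}z_t\,\tau_{e_t}\tau_{f_t}.$$
Condition on $\sigma$ and $M$, and reveal the cherries one at a time. Since $M=o(N)$ with high probability, each triple $(e_t,g_t,f_t)$ is conditionally within $o(1)$ of uniform on $\mathcal P^3$. By (3), each summand has conditional mean $\epsilon^2\gamma(\langle\tau,\sigma\rangle/n)^4+o(1)$. Azuma's inequality and a union bound give
$$\max_\tau\Big|\Phi(\tau)-\epsilon^2\gamma\Big(\frac{\langle\tau,\sigma\rangle}n\Big)^4\Big|\le\zeta,\tag{12}$$
except with probability $2^{n+1}e^{-M\zeta^2/128}$. As $M=(4+o(1))m^2/n^2$, this probability vanishes for large $C$. A maximiser of $\Phi$ then satisfies $(\langle\tau,\sigma\rangle/n)^4\ge1-2\zeta/(\epsilon^2\gamma)$, which proves the claim on exhaustive search.

Under $\mathbf P_0$, the same argument gives (12) with $\gamma=0$. If $m/n^{3/2}\to\infty$, both versions hold for every fixed $\zeta$. They are uniform in $\tau$, so they apply to the output $\hat\sigma$ of any weak recovery algorithm. Comparing $\Phi(\hat\sigma)$ with $\epsilon^2\gamma\rho_0^4/2$ is then a test with vanishing error.

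### E.2 Triplet setting

**Independent comparison graphs.** Subsample to $p=Cn^{-3/2}$. Choose a random set $A$ of $\lfloor\zeta n\rfloor$ reference items, and let $B$ be its complement. Let $\bar\sigma$ be the restriction of $\sigma$ to $B$. With high probability, its entries sum to $o(n)$.

For $i\in A$, define a graph $G_i$ on $B$ by joining $j$ and $l$ when $\{i,j\}$ has been compared with $\{i,l\}$. The $G_i$ are independent Erdős–Rényi graphs, and they involve disjoint sets of similarities. As in (6) and (7), the number of cherries in $G_i$ has mean $(1+o(1))|B|^3p^2/2$ and bounded variance. By Chebyshev's inequality, with high probability no $G_i$ has more than $n^{2/3}$ cherries, and their total number is $M=\Theta(\zeta C^2n)$.

**A pairwise similarity.** Let the $t$-th cherry have leaves $j_t,l_t$ and centre $k_t$, and define $z_t$ as before. The label of the reference item cancels in (3), so given these positions,
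$$\mathbf E z_t=\epsilon^2\gamma\Big(\sigma_{j_t}\sigma_{l_t}-\frac{\sigma_{k_t}(\sigma_{j_t}+\sigma_{l_t})}2\Big).$$
Define a matrix $Q$ on $B$ by $Q_{jl}=M^{-1}\sum_tz_t\,\mathbb I_{\{j_t=j,\ l_t=l\}}$.

Given the number of cherries in each $G_i$ and the cherries already revealed, $(j_t,k_t,l_t)$ is within $o(1)$ of uniform on $B^3$. The terms containing $\sigma_{k_t}$ therefore contribute $o(1)$. For large $C$, Azuma's inequality and a union bound show that, with high probability,
$$\Big|\tau^\top\Big(Q-\frac{\epsilon^2\gamma}{|B|^2}\bar\sigma\bar\sigma^\top\Big)\tau'\Big|\le\zeta\qquad\text{for all }\tau,\tau'\in\{\pm1\}^B.$$

**Clustering with an SDP.** We conclude as in Guédon and Vershynin (2016). Grothendieck's inequality, with constant less than 2, turns the last bound into
$$\Big|\langle Q,X\rangle-\frac{\epsilon^2\gamma}{|B|^2}\bar\sigma^\top X\bar\sigma\Big|\le2\zeta$$
for every $X\succeq0$ with unit diagonal. In polynomial time, find such an $X$ that maximises $\langle Q,X\rangle$ to within $\zeta$. Since $\bar\sigma\bar\sigma^\top$ is feasible, $\bar\sigma^\top X\bar\sigma\ge(1-5\zeta/(\epsilon^2\gamma))|B|^2$. The entries of $X$ lie in $[-1,1]$, and so
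$$\|X-\bar\sigma\bar\sigma^\top\|_F^2\le\frac{10\zeta}{\epsilon^2\gamma}|B|^2.$$
By the Davis–Kahan theorem, the signs of a leading eigenvector of $X$ agree with $\pm\bar\sigma$ on all but $O(\zeta n)$ items. We assign the items of $A$ arbitrarily. Choosing $\zeta$ small in terms of $\eta$, and then $C$ large, completes the proof. ∎
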